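\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage[fleqn]{amsmath}
\usepackage{amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\y{{\boldsymbol{y}}}
\def\x{{\boldsymbol{x}}}
\def\vb{{\boldsymbol{b}}}
\def\vh{{\boldsymbol{h}}}
\def\vr{{\boldsymbol{r}}}
\def\vs{{\boldsymbol{s}}}
\def\vu{{\boldsymbol{u}}}
\def\vtheta{{\boldsymbol{\theta}}}
\def\vmu{{\boldsymbol{\mu}}}
\def\0{{\mathbf{0}}}
\def\X{{\mathbf{X}}}
\def\I{{\mathbf{I}}}
\def\evmu{\widehat{\boldsymbol{\mu}}}
\def\evb{\widehat{\boldsymbol{b}}}
\def\evs{\widehat{\boldsymbol{s}}}
\def\ed{\widehat{d}}
\def\ek{\widehat{k}}
\def\ealpha{\widehat{\alpha}}
\def\talpha{\widetilde{\alpha}}
\def\DF{\mathrm{DF}}
\def\sca{\mathrm{sca}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{On a simple derivation of SURE for LASSO with scaling}
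\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
LASSO (Least Absolute Shrinkage and Selection Operator) obtains a sparse
representation at the price of shrinking the coefficients that it keeps.
Hagiwara proposed to offset this shrinkage by a data-dependent scaling
value and determined the degree of freedom of the scaled estimator,
which gives SURE (Stein's Unbiased Risk Estimate). That proof rests on
Stein's lemma and on earlier results about the differentiability of the
LASSO output. In this article, we prove the same theorem, under the same
assumptions, without either of them. The optimality condition of LASSO
divides the data with a non-zero output into half-lines, on each of
which only the length of the output varies. On such a half-line, the
theorem is one integration by parts with no boundary term. The degree of
freedom of LASSO itself is not assumed; it follows from the same
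calculation.
\end{abstract}

\end{frontmatter}

\section{Introduction}

LASSO (Least Absolute Shrinkage and Selection Operator) \cite{LASSO} is
a standard tool of sparse modeling. Its regularization parameter must be
large to remove many variables, and the surviving coefficients are then
strongly biased toward zero. Hagiwara \cite{KH2018} has proposed to
reduce this bias by multiplying the LASSO estimator by a scalar computed
from the data. The main result of \cite{KH2018}, Theorem 1 there, is a
formula for the degree of freedom of the scaled estimator. It gives SURE
(Stein's Unbiased Risk Estimate), by which the regularization parameter
can be chosen without cross validation.

The only proof of this formula that we know is the original one, which
has four ingredients. The first is the almost differentiability of the
LASSO output as a function of the data. The second is that the active
set and the signs are locally constant outside a null set, so that the
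Jacobian matrix of the output is a projection. Both are quoted from
\cite{ZHT2007}. The third is Stein's lemma \cite{CS1981}, and the fourth
is a calculation of the gradient of the scaling value through several
identities for the projection. Other proofs of the quoted facts are
available. \cite{TT2012} has derived them by viewing the residual as a
projection onto a polyhedron, \cite{DKFPC2013} has corrected the
exceptional set of \cite{ZHT2007}, and \cite{BZ2021} has argued through
the almost sure strictness of the optimality condition. Substituting any
of these still leaves all four ingredients in the proof.

In this article, we give a proof that needs none of the four. If we
stretch the LASSO output and keep the residual fixed, the optimality
condition continues to hold. We therefore integrate over the length of
the output first. The scaling value is an explicit rational function of
this length, and the integrand turns out to be an exact derivative. The
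only tools are the optimality condition, Fubini's theorem in polar
coordinates and calculus in one variable. We do not even need the
continuity of the LASSO output.

The elements of this argument have precedents. Describing the event of a
given sign vector by the optimality condition is standard
\cite{TT2012,LSST2016}, and \cite{QZ2014,ES2020} have used this condition
to obtain the exact distribution of the LASSO estimator. Geometrically,
it is the decomposition into faces and normal cones that underlies
Steiner formulas; e.g. \cite{MT2014}. \cite{YBJL2016} has used polar
coordinates in a selected subspace for selective inference. The closest
method is found in estimating a normal mean restricted to an orthant or
a polyhedral cone. There, Stein's identity is applied separately for
each face, and the shrinkage factor may depend on the dimension of the
face; see \cite{SS1991} and the review \cite{BS2012}. Our contribution
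is to observe that these ideas reduce the theorem of \cite{KH2018},
including the part quoted from \cite{ZHT2007}, to a single derivative.

Section 2 fixes the setting and proves the one fact on LASSO that we
need. Section 3 states and proves the theorem. Section 4 checks the
calculation on a one-dimensional example, and Section 5 concludes.

\section{Setting}

\subsection{Regression model and LASSO}

Let $\X=(\x_1,\ldots,\x_m)$ be an $n\times m$ matrix with linearly
independent columns. We observe $\y\sim N(\vmu,\sigma^2\I_n)$, where
$\vmu\in\R^n$ is arbitrary and $\sigma>0$, and we write $\phi$ for the
density of $\y$. The symbol $'$ always denotes the transpose. For a
fixed $\lambda\ge0$, the LASSO estimator $\evb$ is the unique minimizer
of the strictly convex and coercive function
\begin{equation}
\label{eq:cost}
C(\vb)=\frac12\|\y-\X\vb\|^2+\lambda\|\vb\|_1.
\end{equation}
The cost displayed in \cite{KH2018} has no factor $1/2$. This only
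rescales $\lambda$, which does not appear explicitly in Theorem
\ref{theorem:DF}, so both conventions are covered. We write
$\evmu=\X\evb$ for the output, $\evs=\sign\evb\in\{-1,0,1\}^m$ for the
sign vector and $\ek$ for the number of non-zero entries of $\evb$.

\subsection{A fact on LASSO estimate}

For $\vs\in\{-1,0,1\}^m$ with $k$ non-zero entries, we define
\begin{align}
F_{\vs}&=\{\vr\in\R^n:\ \x_j'\vr=\lambda s_j\text{ if }s_j\ne0,\quad
|\x_j'\vr|\le\lambda\text{ if }s_j=0\},\\
K_{\vs}&=\{\X\vb:\ \sign\vb=\vs\}.
\end{align}
Let $V$ be the $k$-dimensional span of $\{\x_j:s_j\ne0\}$. Then
$K_{\vs}$ is an open cone in $V$, and $F_{\vs}$ is a closed, possibly
empty, subset of the translate $L$ of $V^{\perp}$ that is defined by its
$k$ equations. Let $\Theta_{\vs}$ be the set of unit vectors in
$K_{\vs}$. We write $d\vr$ for Lebesgue measure on $L$ and $d\vtheta$
for surface measure on the unit sphere of $V$. In dimension zero, these
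are counting measures.

\begin{lemma}
\label{lemma:rays}
We have $\evs=\vs$ if and only if $\y=\vr+\vu$ for some $\vr\in F_{\vs}$
and $\vu\in K_{\vs}$, and in that case $\evmu=\vu$. If $k\ge1$, then
every integrable $f:\R^n\to\R$ satisfies
\begin{equation}
\label{eq:polar}
\int_{\{\evs=\vs\}}f(\y)\,d\y
=\int_{F_{\vs}}\int_{\Theta_{\vs}}\int_0^{\infty}
f(\vr+t\vtheta)\,t^{k-1}\,dt\,d\vtheta\,d\vr.
\end{equation}
\end{lemma}

\begin{proof}
Let $\sign\vb=\vs$ and $\vr=\y-\X\vb$. The one-sided derivative of $C$
at $\vb$ in a direction $\vh$ is
\begin{equation*}
\sum_{j:s_j\ne0}(\lambda s_j-\x_j'\vr)h_j
+\sum_{j:s_j=0}\left(\lambda|h_j|-h_j\x_j'\vr\right).
\end{equation*}
By convexity, $\vb=\evb$ if and only if this is non-negative for all
$\vh$; i.e. if and only if $\vr\in F_{\vs}$. This is the first claim.
The map $(\vr,\vu)\mapsto\vr+\vu$ is an isometry of $L\times V$ onto
$\R^n$, and it carries $F_{\vs}\times K_{\vs}$ onto $\{\evs=\vs\}$.
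Hence $\evs$ and $\evmu$ are measurable, and (\ref{eq:polar}) is
Fubini's theorem with the polar coordinates $\vu=t\vtheta$ in $V$.
\end{proof}

\section{LASSO with scaling}

\subsection{Empirical scaling value and risk}

For a fixed $\delta>0$, the estimate of $\vmu$ proposed in \cite{KH2018}
is $\ealpha\evmu$, where
\begin{equation}
\label{eq:alpha}
\ealpha=\frac{\evmu'\y+\delta}{\|\evmu\|^2+\delta}.
\end{equation}
From $C(\evb)\le C(\0)$ we get $\|\y-\evmu\|\le\|\y\|$, and thus
$\|\evmu\|\le2\|\y\|$ and $|\ealpha|\le1+2\|\y\|^2/\delta$. All
quantities whose expectations are taken in this section are therefore
bounded by polynomials in $\|\y\|$, and so they are integrable.

As in \cite{KH2018}, the risk and the degree of freedom are
\begin{align}
R_n^{\sca}(\lambda)&=\frac1n\E\|\ealpha\evmu-\vmu\|^2,\\
\label{eq:DF}
\DF_n^{\sca}(\lambda)
&=\frac2n\E\left[(\ealpha\evmu-\E[\ealpha\evmu])'(\y-\vmu)\right]
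=\frac2n\E\left[\ealpha\evmu'(\y-\vmu)\right],
\end{align}
where the last equality uses $\E\y=\vmu$.

\subsection{Degree of freedom and model selection criterion}

\begin{theorem}[Theorem 1 of \cite{KH2018}]
\label{theorem:DF}
For every $\lambda\ge0$ and $\delta>0$,
\begin{equation}
\DF_n^{\sca}(\lambda)=\frac{2\sigma^2}{n}\E\left[\ed_1+\ed_2\right],
\end{equation}
where
\begin{equation}
\ed_1=(1-\ealpha)\frac{\|\evmu\|^2-\delta}{\|\evmu\|^2+\delta},
\qquad
\ed_2=\ealpha\ek.
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{eq:DF}), we have to show that
\begin{equation*}
Z=\ed_1+\ed_2-\ealpha\evmu'(\y-\vmu)/\sigma^2
\end{equation*}
has mean zero. We show that $Z\phi$ integrates to zero over each of the
finitely many sets $\{\evs=\vs\}$. On $\{\evs=\0\}$ we have $\evmu=\0$,
$\ealpha=1$ and $\ek=0$, so that $Z=0$.

Let $\vs$ have $k\ge1$ non-zero entries, and fix $\vr\in F_{\vs}$ and
$\vtheta\in\Theta_{\vs}$. On the half-line $\y=\vr+t\vtheta$, $t>0$,
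Lemma \ref{lemma:rays} gives $\evmu=t\vtheta$ and $\ek=k$. Hence, on
this half-line,
\begin{equation}
\label{eq:on-ray}
\ealpha=1+\frac{t\,\vtheta'\vr}{t^2+\delta},
\qquad
t\frac{d\ealpha}{dt}
=\frac{t\,\vtheta'\vr}{t^2+\delta}\cdot\frac{\delta-t^2}{t^2+\delta}
=\ed_1,
\end{equation}
and the normal density satisfies
$t\,d\phi/dt=-\phi\,\evmu'(\y-\vmu)/\sigma^2$. By the product rule,
\begin{equation}
\label{eq:exact}
\frac{d}{dt}\left(t^k\ealpha\phi\right)
=t^{k-1}\left(k\ealpha+\ed_1
-\frac{\ealpha\evmu'(\y-\vmu)}{\sigma^2}\right)\phi
=t^{k-1}Z\phi.
\end{equation}
Since $\ealpha$ is bounded in $t$ by (\ref{eq:on-ray}), the function
$t^k\ealpha\phi$ tends to zero both as $t\to0$ and as $t\to\infty$.
Thus the innermost integral in (\ref{eq:polar}) vanishes for $f=Z\phi$.
\end{proof}

Two remarks on this proof are in order.
\begin{itemize}
\item If we replace $\ealpha$ by $1$ and $\ed_1$ by $0$, the same lines
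give $\E[\evmu'(\y-\vmu)]=\sigma^2\E\ek$. This is the theorem of
\cite{ZHT2007} on the degree of freedom of LASSO.

\item Each sign vector is treated separately, so the scaling value may
jump when the signs change. For example, \cite{KH2018} considered the
value $(\evmu'\y-\sigma^2\ek)/\|\evmu\|^2$ and set it aside, partly
because $\ek$ is discontinuous. Its stabilized version
$\talpha=\ealpha-\sigma^2\ek/(\|\evmu\|^2+\delta)$ is polynomially
bounded in $\y$. On each half-line it is bounded and satisfies
$t\,d\talpha/dt=\ed_1+2\sigma^2kt^2/(t^2+\delta)^2$. The same proof
therefore shows that the degree of freedom of $\talpha\evmu$ is
\begin{equation*}
\frac{2\sigma^2}{n}\E\left[\ed_1
+\frac{2\sigma^2\ek\|\evmu\|^2}{(\|\evmu\|^2+\delta)^2}
+\talpha\ek\right].
\end{equation*}
The boundary integrals that arise for general discontinuous estimators
\cite{MH2018} contribute nothing here.
\end{itemize}

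Expanding the square in the risk gives
\begin{equation}
R_n^{\sca}(\lambda)
=\frac1n\E\|\y-\ealpha\evmu\|^2-\sigma^2+\DF_n^{\sca}(\lambda).
\end{equation}
By Theorem \ref{theorem:DF}, the criterion of \cite{KH2018},
\begin{equation}
\widehat{R}_n^{\sca}(\lambda,\sigma^2)
=\frac1n\|\y-\ealpha\evmu\|^2-\sigma^2
+\frac{2\sigma^2}{n}\left(\ed_1+\ed_2\right),
\end{equation}
is thus an unbiased estimate of $R_n^{\sca}(\lambda)$.

\section{A one-dimensional example}

The following example checks (\ref{eq:exact}) against a known formula
and shows that the assumption $\delta>0$ cannot be dropped. Let $n=m=1$,
$\X=1$ and $\lambda>0$. We take $\delta=0$ and put $\ealpha=1$ and
$\ed_1=0$ where the output is zero. The two half-lines are
$y=\pm(\lambda+t)$, $t>0$. On them we have $\widehat{\mu}=\pm t$,
$\ealpha=1+\lambda/t$ and $\ed_1+\ed_2=1$. Hence
$\ealpha\widehat{\mu}$ equals $y$ for $|y|>\lambda$ and $0$ otherwise;
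i.e. it is hard thresholding.

Equation (\ref{eq:exact}) still holds, but $t\ealpha\phi$ now tends to
$\lambda\phi(\pm\lambda)$ as $t\to0$. Integrating over the two
half-lines, we obtain
\begin{equation}
\frac{1}{\sigma^2}\E\left[\ealpha\widehat{\mu}(y-\mu)\right]
=\P\left[|y|>\lambda\right]
+\lambda\left\{\phi(\lambda)+\phi(-\lambda)\right\}.
\end{equation}
This agrees with the formula for hard thresholding in \cite{RT2015}. The
first term is $\E[\ed_1+\ed_2]$, and the second is the boundary term
that any positive $\delta$ removes.

\section{Conclusions and future works}

We gave a self-contained proof of Hagiwara's formula for the degree of
freedom of LASSO with scaling. The proof also explains the two terms of
the formula: $\ed_2$ comes from differentiating the volume factor $t^k$,
and $\ed_1$ comes from differentiating the scaling value with respect to
the length of the output. The argument depends on the scaled output
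being parallel to the LASSO output. For the coefficient-wise scaling
suggested in \cite{KH2018}, one would instead integrate along each
active coefficient. We leave the choice and analysis of such scaling
values for future work.

\end{document}
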